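# THE COST OF A MUSHY REGION IN OPTIMAL CONTROL OF PLANAR STOKES FLOW WITH TWO NEARLY EQUAL VISCOSITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The planar Stokes system with a transported viscosity is regularized by an artificial diffusion $\epsilon$. We ask how large an $L^2$ control must be to turn a small fixed amount of the two fluids into a mixture. The fluids start from rest, with a Lipschitz interface and viscosities $1$ and $1+\delta$. If $\delta\le|\log\epsilon|^{-q}$, where $q$ is an absolute constant, the answer is $|\log\epsilon|^{9/7}$ up to constant factors. This includes the case of a passive scalar. The lower bound $c\min\{|\log\epsilon|^{9/7},\delta^{-2/9}|\log\epsilon|\}$ holds for all $\delta\le1$. For $\delta\le|\log\epsilon|^{-q}$ it follows that $|\log\epsilon|^{-18/7}$ is the critical order of the control weight for consistency of the regularized optimal control problem.

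*Key words and phrases.* Two-phase fluids, optimal control, artificial diffusion, mixing, Sard's theorem.

## 1. Introduction

This work concerns the regularized control problem for two viscous fluids which was introduced by Kunisch and Lu [10]. In terms of the phase fraction $\theta$ it reads

$$\min J(\theta,\mathbf u)=\frac12\|\theta-\tilde\theta\|^2_{L^2(Q)}+\frac\alpha2\|\mathbf u\|^2_{L^2(Q)},\tag{1.1}$$

subject to

$$\begin{cases}\mathbf y_t-\operatorname{div}((1+\delta\theta)\nabla\mathbf y)+\nabla p=\mathbf u,\\ \operatorname{div}\mathbf y=0,\quad\mathbf y|_{\partial\Omega}=\mathbf 0,\quad\mathbf y|_{t=0}=\mathbf 0,\\ \theta_t-\epsilon\triangle\theta+\mathbf y\cdot\nabla\theta=0,\\ \theta|_{\partial\Omega}=0,\quad\theta|_{t=0}=\theta_0^\epsilon.\end{cases}\tag{1.2}$$

The bounded domain $\Omega\subset\mathbb R^2$ has a $C^2$ boundary, and $Q=(0,T)\times\Omega$. The second fluid initially fills a nonempty open set $D$ with Lipschitz boundary and $\overline D\subset\Omega$. We put $N=\log(1/\epsilon)$ and assume that $0\le\theta_0^\epsilon\le1$ and $\|\theta_0^\epsilon-\chi_D\|_{L^1}\le1/N$. The viscosity is $\eta=1+\delta\theta$, and $\delta^2J$ is the functional of [10] with weight $\alpha\delta^2$. We allow $\delta=0$, in which case $\theta$ is a passive scalar. In the unregularized problem $\epsilon=0$, the initial datum is $\chi_D$, and $\theta$ has no boundary condition.

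The diffusion was added in [10] to obtain an optimality system. As noted there, it also creates mushy regions, where $\theta$ is neither $0$ nor $1$. We measure them by

$$\mathcal M(t)=\int_\Omega\theta(1-\theta)\,dx .$$

For a fixed control, $\mathcal M\to0$ as $\epsilon\to0^+$. But the tracking term is convex, so an optimizer may profit from producing such regions on purpose. We ask how expensive this is. That is, we study

$$\mathcal K=\inf\{\|\mathbf u\|_{L^2(Q)}:\ \text{some solution of (1.2) has }\mathcal M(T)\ge\mathfrak m\}.$$

For every sufficiently small fixed $\mathfrak m>0$ and all small $\epsilon$, we prove that

$$cN^{9/7}\le\mathcal K\le CN^{9/7}\qquad\text{if }0\le\delta\le N^{-q},\tag{1.3}$$

where $q$ is an absolute constant. For all $0\le\delta\le1$ we prove $\mathcal K\ge c\min\{N^{9/7},\delta^{-2/9}N\}$. At a fixed $\delta>0$ we have no matching upper bound as $\epsilon\to0^+$.

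The exponent arises as follows. A steady flow with bounded second derivatives can carry a fixed fraction of the fluid through $a^{-2}$ slow cells of size $a$, and then through one fast jet of width $a$. The period of these streamlines is about $a^{-1}$, and its derivative with respect to the stream function is about $a^{-4}$. A travelling wave in the jet, with acceleration of size $a^4$ and hence of $L^2$ norm $a^{9/2}$, makes the flow hyperbolic. When this flow is run at speed $K$, the force has size $K+K^2a^{9/2}$. For $K=a^{-9/2}$ a particle makes $Ka=K^{7/9}$ turns, and about $N$ turns are needed to reach the diffusive scale. The lower bound shows that no control does better in order of magnitude.

Section 2 collects the tools. The lower bound is proved in Section 3 and the control is constructed in Section 4. In Section 5 we compare the optimal values with and without diffusion for $\delta\le N^{-q}$. Their difference tends to zero if $\alpha N^{18/7}\to\infty$, and for constant targets it does not if $\alpha N^{18/7}$ is small.

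We end with some comments on earlier work. The logarithmic estimates of Crippa and De Lellis [4], and their diffusive versions [3, 11, 12], limit mixing in terms of $\nabla\mathbf y$. For (1.2) this method gives $\mathcal K\ge cN$. In terms of $\nabla\mathbf y$ alone the order $N$ is optimal [7]. However, speeding up a fixed smooth time-periodic mixer by the factor $N$ takes a force of order $N^2$. Steady planar flows mix only polynomially [1, 2], with constants which depend on the individual flow. From [2] we borrow the use of the period function and of Sard's theorem. Diffusive regularization of passive mixing control is studied in [9]. To our knowledge both bounds in (1.3) are new even for $\delta=0$.

The weight in Section 3 is suggested by Yomdin's estimate for near-critical values [15]. The steady flow in Section 4 is a truncated version of the counterexamples to Sard's theorem of Whitney [13] and Grinberg [8]. Its perturbed return map resembles the piecewise linear map of Wojtkowski [14], and we use invariant cones as in [7, 14].

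## 2. Preliminaries and Notations

We write $\|\cdot\|$ and $\|\cdot\|_k$ for the norms of $L^2$ and $H^k$, and $L^p(X)$ for $L^p(0,T;X)$. The divergence free fields in $\mathbf H^1_0(\Omega)$ form the space $\mathbf V$. Further $\nabla^\perp=(-\partial_2,\partial_1)$ and $\mathbf v\wedge\mathbf d=v_1d_2-v_2d_1$. From now on the constants $c,C>0$ depend at most on $\Omega$, $D$ and $T$, and $A\approx B$ means $cB\le A\le CB$.

A solution of (1.2) is a weak solution with $\mathbf y\in L^2(\mathbf V)\cap H^1(\mathbf V^*)$, $0\le\theta\le1$ and, if $\epsilon>0$, $\theta\in L^2(H_0^1)\cap H^1(H^{-1})$. Solutions exist by [10, Theorems 3.1 and 3.2]. We never use their uniqueness.

Let $\mathbf b\in L^2(\mathbf H^1(\mathbb R^2))$ be divergence free and supported in a fixed ball. We shall compare (1.2) with

$$\Theta_t-\epsilon\triangle\Theta+\mathbf b\cdot\nabla\Theta=0\ \text{ in }\mathbb R^2,\qquad\Theta|_{t=0}=\chi_D.\tag{2.1}$$

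The following facts are standard.

- **Stability.** For $\epsilon\ge0$, (2.1) has a unique bounded solution. It satisfies $0\le\Theta\le1$ and $\int\Theta=|D|$, and it depends continuously on $\mathbf b$ in the norm of $C([0,T],L^2)$. For $\epsilon=0$ this is due to DiPerna and Lions [5], and then $\Theta\in\{0,1\}$ a.e. In proving uniform estimates we may therefore assume that $\mathbf b$ is smooth in $x$.

- **Maximal function.** The Hardy–Littlewood maximal function $f^*$ satisfies the weak $L^1$ inequality and $\|f^*\|\le C\|f\|$. For smooth $\mathbf w$ (see [4]),
$$|\mathbf w(x)-\mathbf w(x')|\le C|x-x'|\,\big(|\nabla\mathbf w|^*(x)+|\nabla\mathbf w|^*(x')\big).\tag{2.2}$$

- **Stochastic representation.** Let $\mathbf b$ be smooth in $x$, and let $\beta$ be $\sqrt{2\epsilon}$ times a planar Brownian motion. For fixed $t$ solve
$$\partial_rY=-\mathbf b(t-r,Y+\beta(r)),\qquad Y(0,x)=x.\tag{2.3}$$
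For each path the maps $Y(r,\cdot)$ preserve area, and $\Theta(t,x)=\mathbb E\,\chi_D(Y(t,x)+\beta(t))$. Together with the energy identity this gives the fluctuation–dissipation relation (cf. [6])
$$\mathcal M_0(t):=\int\Theta(1-\Theta)\,dx=\mathbb E\|\chi_D(Y(t,\cdot)+\beta(t))-\Theta(t)\|^2=2\epsilon\int_0^t\|\nabla\Theta\|^2.\tag{2.4}$$
We call a path *regular* if $\max_{[0,T]}|\beta|\le\epsilon^{1/3}$. The other paths have probability at most $C\epsilon^{1/3}$.

**Lemma 2.1.** *Let $\mathbf y^0$ be the velocity for $\delta=0$ and the same control. For all $\epsilon,\delta\ge0$,*

$$\|\mathbf y^0\|_{L^2(\mathbf H^2)}+\|\mathbf y^0\|_{L^\infty(\mathbf V)}+\|\mathbf y_t^0\|_{L^2(Q)}\le C\|\mathbf u\|_{L^2(Q)},\qquad\|\mathbf y-\mathbf y^0\|_{L^2(\mathbf V)}\le C\min\{\delta,1\}\|\mathbf u\|_{L^2(Q)}.$$

*Proof:* The first bound is the classical regularity of the Stokes equation. The energy estimate gives $\|\nabla\mathbf y\|_{L^2(Q)}\le C\|\mathbf u\|_{L^2(Q)}$. The difference $\mathbf y-\mathbf y^0$ solves the Stokes equation with force $\delta\operatorname{div}(\theta\nabla\mathbf y)$, so its gradient has norm at most $\delta\|\nabla\mathbf y\|_{L^2(Q)}$. □

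**Lemma 2.2.** *Let $\epsilon>0$ be small, let $\mathbf b=\mathbf y$ in $Q$, and extend $\theta$ by zero. Then for all $t$,*

$$\|\theta(t)-\Theta(t)\|_{L^1(\mathbb R^2)}\le1/N+C\epsilon^{1/3}(1+\|\mathbf u\|_{L^2(Q)}).$$

*Proof:* Take a cutoff $\zeta\in C_0^\infty(\Omega)$ which equals $1$ outside the boundary strip of width $r$, with $|\nabla^k\zeta|\le Cr^{-k}$. Poincaré's inequality in the strip gives

$$\int_\Omega|\epsilon\triangle\zeta+\mathbf y\cdot\nabla\zeta|\le C\epsilon/r+Cr^{1/2}\|\nabla\mathbf y\|.$$

The function $|\theta-\Theta|\le1$ is a subsolution in $\Omega$, and we test it with $\zeta$. Testing (2.1) with $\zeta$ and using $\int\Theta=|D|$ bounds the mass of $\Theta$ outside $\Omega$ in the same way. The strip has area at most $Cr$, and $r=\epsilon^{2/3}$ gives the claim. □

## 3. Lower Bound for the Cost of a Mushy Region

Given a solution of (1.2), let $\bar\theta$ solve $\bar\theta_t+\mathbf y\cdot\nabla\bar\theta=0$, $\bar\theta(0)=\chi_D$, with the same velocity. Since $\bar\theta\in\{0,1\}$, we have $\theta(1-\theta)\le|\theta-\bar\theta|$.

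**Theorem 3.1** (Lower bound). *Let $0<\epsilon\le1/2$, $\delta\ge0$ and $K=1+\|\mathbf u\|_{L^2(Q)}$. Every solution of (1.2) satisfies*

$$\mathcal M(t)\le\|\theta(t)-\bar\theta(t)\|_{L^1(\Omega)}\le C\,\frac{K^{7/9}+\delta^{2/9}K}{N},\qquad0\le t\le T.$$

The point of the estimate is its dependence on $K$. For a fixed control the power of $N$ is not claimed to be optimal. The proof replaces the Euclidean distance in the method of [4] by a distance adapted to the streamlines, and is given in subsections 3.1–3.3.

### 3.1. A Weight on the Streamlines

Fix a large ball $B_0\supset\Omega$, and let $B$ be the concentric ball with radius larger by one. For $0<a\le1$ and $\psi\in C_0^\infty(B_0)$ put

$$\mathbf v=\nabla^\perp\psi,\qquad\varrho=(a^4+|\mathbf v|^2)^{1/2},\qquad\mu(h)^2=a^{-10}\int_Be^{-|h-\psi(x')|/a^3}dx'.\tag{3.1}$$

Up to a factor, $\mu(h)^2$ is a smoothed version of the total period of the level set $\{\psi=h\}$.

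**Lemma 3.2.** *With $\mu=\mu(\psi(x))$ we have*

$$\int\frac{|\nabla\mathbf v|}{\varrho^2}\Big(a^4+\frac1\mu\Big)dx\le Ca(1+\|\psi\|_3)^{3/2},\qquad\Big\|\mu\varrho+\frac1\varrho\Big\|_{L^2(B_0)}\le Ca^{-7/2}(1+\|\psi\|_2)^{1/2}.$$

*Proof:* Integration by parts gives

$$\int\frac{|\nabla\mathbf v|^2}{\varrho^2}\le\sum_i\int\frac{|\nabla v_i|^2}{a^4+v_i^2}=-a^{-2}\sum_i\int\arctan(v_i/a^2)\,\triangle v_i\le Ca^{-2}\|\psi\|_3.\tag{3.2}$$

Let $\bar\varrho(x)$ be the supremum of $\varrho$ on the ball of radius $a$ about $x$. On the concentric ball of radius $a^3/\bar\varrho\le a$ we have $|\psi-\psi(x)|\le a^3$. Hence $\mu^2\ge ca^{-4}\bar\varrho^{-2}$, and $a^4+1/\mu\le Ca^2\bar\varrho$.

Next put

$$G(x)=a^{-2}\sup_{|z|\le a}|\mathbf v(x+z)-\mathbf v(x)-\nabla\mathbf v(x)z|.$$

For a square $S$ of side $a$, the Poincaré and Sobolev inequalities give an affine map $\mathbf l$ with

$$\|\mathbf v-\mathbf l\|_{L^\infty(3S)}+\|\nabla(\mathbf v-\mathbf l)\|_{L^2(3S)}\le Ca\|\nabla^2\mathbf v\|_{L^2(3S)}.$$

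Subtracting $\mathbf l$ does not change $G$. Summation over a grid of squares therefore yields $\|G\|\le C\|\psi\|_3$. Since $\bar\varrho\le\varrho(1+G)+a|\nabla\mathbf v|$, the integrand in the first claim is at most

$$Ca^2(1+G)\frac{|\nabla\mathbf v|}\varrho+Ca^3\frac{|\nabla\mathbf v|^2}{\varrho^2}.$$

The first claim now follows from (3.2).

For the second claim note that $\int_{\mathbb R}\mu(h)^2dh=2|B|a^{-7}$. Thus

$$\int\mu(\psi)^2|\nabla\psi|^2dx=-\int\Big(\int_0^\psi\mu(h)^2dh\Big)\triangle\psi\,dx\le Ca^{-7}\|\psi\|_2.$$

The remaining terms satisfy $a^4\mu^2\le Ca^{-6}$ and $\varrho^{-2}\le a^{-4}$. □

### 3.2. A-priori Estimate for Pairs of Trajectories

Let $1\le K\le N^{9/7}$, $1/K\le\kappa\le1$ and $a=\kappa^{2/9}$. We consider a field $K(\mathbf v+\mathbf w)$ with $\mathbf v=\nabla^\perp\psi$ and $\operatorname{div}\mathbf w=0$. We assume that $\psi$ and $\mathbf w$ are smooth in $x$, supported in $B_0$, and satisfy

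$$\begin{gathered}\|\psi\|_{L^2(H^3)}+\|\psi\|_{L^\infty(H^2)}+\|\psi_t\|_{L^2(H^1)}\le C,\qquad\|\mathbf w\|_{L^2(\mathbf H^1)}\le C\kappa,\\ \|\psi_t\|_{L^2(L^\infty)}\le Ca^{-1/2},\qquad\|\psi\|_{L^\infty(C^3)}\le C\kappa^{-2}.\end{gathered}\tag{3.3}$$

**Lemma 3.3.** *Let $\epsilon$ be small and $\beta$ a regular path. Let $\dot X=K(\mathbf v+\mathbf w)(t,X)$ and $\dot Y=K(\mathbf v+\mathbf w)(t,Y+\beta)$, with $X(0)=Y(0)=x$. Then*

$$\big|\{x\in\Omega:\ \max_t|Y-X|>\epsilon^{1/8}\}\big|\le CKa/N.$$

*Proof:* Put $\mathbf d=Y-X$. For a point of this set there is a time interval on which $|\mathbf d|$ goes from $\epsilon^{1/4}$ to $\epsilon^{1/8}$ and stays between these values. We work on this interval. We use (3.1) at each time, evaluate all fields at $(t,X)$, and write $A=\nabla\mathbf v$.

We have $|\beta|\le\epsilon^{1/12}|\mathbf d|$ and $\kappa^{-2}\epsilon^{1/12}\le\kappa$. Taylor's formula and (2.2) therefore give

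$$\dot{\mathbf d}=K(A\mathbf d+\mathbf r),\qquad|\mathbf r|\le m|\mathbf d|,\qquad m=C\big(\kappa+|\nabla\mathbf w|^*(X)+|\nabla\mathbf w|^*(Y+\beta)\big).$$

The velocity along the trajectory solves nearly the same equation:

$$\dot{\mathbf v}=K(A\mathbf v+\mathbf f),\qquad\mathbf f=K^{-1}\mathbf v_t+A\mathbf w.$$

Define

$$R_1=|\mathbf d|/\varrho,\qquad R_2=\mu\,\mathbf v\wedge\mathbf d.$$

Since $\operatorname{tr}A=0$, we have $A\mathbf v\wedge\mathbf d+\mathbf v\wedge A\mathbf d=0$. Hence

$$|\dot R_2|\le|\dot\mu/\mu|\,|R_2|+K\mu\varrho\,(|\mathbf f|+\varrho m)R_1,$$

and (3.1) gives $|\dot\mu/\mu|\le a^{-3}(\|\psi_t\|_{L^\infty}+K|\mathbf w||\mathbf v|)$.

For $R_1$ put $\mathbf e=\mathbf d/|\mathbf d|$. Splitting $\mathbf v$ along $\mathbf e$ and $\mathbf e^\perp$ shows that

$$\Big|\mathbf e\otimes\mathbf e-\frac{\mathbf v\otimes\mathbf v}{\varrho^2}\Big|\le\frac{a^4}{\varrho^2}+\frac{4|\mathbf v\wedge\mathbf e|}\varrho=\frac1{\varrho^2}\Big(a^4+\frac{4|R_2|}{\mu R_1}\Big).$$

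Differentiating $\log|\mathbf d|-\log\varrho$, we obtain

$$|\dot R_1|\le CK\frac{|A|}{\varrho^2}\Big(a^4R_1+\frac{|R_2|}\mu\Big)+\frac K\varrho(|\mathbf f|+\varrho m)R_1.$$

Consequently $\frac d{dt}\log(R_1^2+R_2^2)\le C\Gamma$, where

$$\Gamma=K\frac{|A|}{\varrho^2}\Big(a^4+\frac1\mu\Big)+K\Big(\mu\varrho+\frac1\varrho\Big)(|\mathbf f|+\varrho m)+a^{-3}\big(\|\psi_t\|_{L^\infty}+K|\mathbf w||\mathbf v|\big).$$

The function $\Gamma$ is defined on all of $Q$, and we integrate it there. Both flows preserve area, and $X$ stays in $B_0$. By (3.3) and the embeddings $H^1\subset L^4$, $H^2\subset L^\infty$, the function $|\mathbf f|+\varrho m$ has norm at most $C\kappa$ in $L^1(L^2)$. Lemma 3.2, together with $\kappa=a^{9/2}$ and $1\le K\kappa$, now gives

$$\int_Q\Gamma\le C\big(Ka+Ka^{-7/2}\kappa+a^{-7/2}+a^{-3}K\kappa\big)\le CKa.$$

The quotient $(R_1^2+R_2^2)/|\mathbf d|^2$ lies between $N^{-C}$ and $N^C$. So $\log(R_1^2+R_2^2)$ increases by at least $N/4-C\log N\ge N/8$ on our time interval. Chebyshev's inequality concludes the proof. □

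### 3.3. Proof of Theorem 3.1

Put $\kappa=\min\{1,\delta+1/K\}$ and $a=\kappa^{2/9}$, so that $Ka\le K^{7/9}+\delta^{2/9}K$. We may assume that $\epsilon$ is small and $K\le N^{9/7}$, since otherwise there is nothing to prove.

The zero extension of $\mathbf y^0/K$ has a compactly supported stream function. Restrict it to $\Omega$, and extend it again by an operator which is bounded on $H^1$, $H^2$ and $H^3$ and has values supported in a fixed ball. Call the result $\psi^0$, and let $\psi$ be its mollification in $x$ at scale $\kappa$. Put

$$\mathbf w=\nabla^\perp(\psi^0-\psi)+K^{-1}(\mathbf y-\mathbf y^0),\qquad\mathbf b=K(\nabla^\perp\psi+\mathbf w),$$

with $\mathbf y-\mathbf y^0$ extended by zero. Then $\mathbf b=\mathbf y$ in $Q$, and the zero extension of $\bar\theta$ solves (2.1) with $\epsilon=0$. The first line of (3.3) follows from Lemma 2.1. The second follows from the first by mollification, using $H^1\subset L^{18}$ and $\kappa^{-1/9}=a^{-1/2}$.

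By Lemma 2.2 it suffices to estimate $\Theta-\bar\theta$, and by stability we may take $\mathbf w$ smooth in $x$. The bounds (3.3) are invariant under time reversal. Lemma 3.3 thus applies to (2.3) and to the flow $X$ obtained from (2.3) with $\beta=0$, for which $\bar\theta(t)=\chi_D(X(t,\cdot))$.

For a regular path and $|Y-X|\le\epsilon^{1/8}$, we have $\chi_D(Y+\beta)=\chi_D(X)$ unless $X$ is within $2\epsilon^{1/8}$ of $\partial D$. Therefore

$$\|\Theta(t)-\bar\theta(t)\|_{L^1(\Omega)}\le C\big(Ka/N+\epsilon^{1/8}+\epsilon^{1/3}\big),$$

which proves the theorem. □

## 4. A Control Which Attains the Lower Bound

**Theorem 4.1** (Upper bound). *There is an absolute constant $q\ge9/7$ with the following property. For every small $\epsilon>0$ there is a smooth control with $\|\mathbf u\|_{L^2(Q)}\le CN^{9/7}$ such that, for all $0\le\delta\le N^{-q}$, every solution of (1.2) satisfies $\mathcal M(t)\ge c$ for $T/2\le t\le T$.*

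Together with Theorem 3.1 this proves (1.3). The flow is built in subsections 4.1 and 4.2, and its mixing property is proved in subsection 4.3.

Place the origin at a point where $\partial D$ has a tangent, with inner normal in the direction $(1,1)$. We measure lengths in a small fixed unit, which only affects constants. Then $[-11,11]^2\subset\Omega$, and the compact set $\Sigma=\{x\in[0,10]^2:|x|\ge2\}$ satisfies

$$\Sigma\subset D,\qquad(-\Sigma)\cap\overline D=\emptyset.\tag{4.1}$$

Throughout the section $a=2^{-l}$ is small, and $\phi\in C_0^\infty(0,1/2)$ is a fixed nonnegative function with integral one.

### 4.1. The Steady Flow

**Lemma 4.2.** *There are $\Psi\in C_0^\infty((-11,11)^2)$ with $\|\Psi\|_{C^3}\le C$ and $x_*\in(15/2,9]$ with the following properties.*

*(a) For $h\in[3,3+a]$ the set $\{\Psi=h\}\cap[-10,10]^2$ is one closed orbit of $\nabla^\perp\Psi$, with period $P(h)$. Starting from the positive $x_1$-axis, it spends the first quarter of its period in $\Sigma$ and the third quarter in $-\Sigma$.*

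*(b) $\Psi=3+x_1-x_*$ for $|x_1-x_*|\le1/2$, $|x_2|\le1$.*

*(c) Let $\tau$ be the time along these orbits, counted from the positive $x_1$-axis. The map $(\tau,h)\mapsto x$ is a locally area preserving covering of the annulus $\mathcal A$ filled by the orbits. For $|\tau|\le a^{-5}$, this map and its local inverses have first and second derivatives bounded by $a^{-C}$.*

*(d) There are at least $ca^{-2}$ disjoint intervals $I\subset[3,3+a]$ of length $ca^3$ on which*

$$P\approx a^{-1},\qquad|P'|\approx a^{-4},\qquad|P''|\le Ca^{-7}.$$

*Proof:* We first construct a staircase function $F$. Let $\gamma=10^{-4}$. For $0\le i<2^l$ with binary digits $i_n$ put $\nu_i=\sum i_n4^n$. The numbers $\nu_i+2\nu_j$ run exactly once through $0,\dots,4^l-1$. If the expansion of $i$ ends in exactly $k$ ones, then $\nu_{i+1}-\nu_i=(2\cdot4^k+1)/3$.

Starting at the point $2$, place intervals $S_0,\dots,S_{2^l-1}$ of length $a$, with a gap of length $\ell_k=a4^{k/3}$ between $S_i$ and $S_{i+1}$. Their total length, gaps included, is at most $1+\sum_{k\ge0}2^{-k-1}4^{k/3}<4$. On $[2,6]$ let $F(2)=1$ and $F'=\gamma a^2$, except that on a gap with left end $x_0$ we take

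$$F'(x)=\gamma a^2+b_k\ell_k^2\,\phi((x-x_0)/\ell_k).$$

Here $b_k\in[0,1]$ is determined by $\gamma(1+4^{k/3})+b_k4^k=\nu_{i+1}-\nu_i$. Then $|F'''|\le C$ and

$$F(S_i)=1+a^3\nu_i+[0,\gamma a^3].\tag{4.2}$$

Extend $F$ to a smooth even function with $|F'''|\le C$ such that $F=0$ on $[0,1]$, $F'\ge0$ on $[1,2]$, $\gamma a^2\le F'\le1$ on $[6,7]$, and $F'=1$ on $[7,\infty)$. Let

$$\Psi=F(x_1)+2F(x_2),$$

multiplied by a fixed cutoff which equals $1$ on $[-10,10]^2$.

On the boundary of this square $\Psi\ge4$. Where $\Psi\ge3$ in the square, we have $\max_i|x_i|\ge2$, and hence $x\cdot\nabla\Psi>0$ and $|\nabla\Psi|\ge\gamma a^2$. This and the symmetries of $\Psi$ give (a). Since $1\le F(7)\le2+Ca$, (b) holds with $F(x_*)=3$.

Glaeser's inequality $(f')^2\le2\|f''\|_{L^\infty}f$ holds for every nonnegative $f\in C^2(\mathbb R)$. Applied to $F'\chi_{(0,\infty)}$, it gives $|\nabla^2\Psi|^2\le C|\nabla\Psi|$ on the square. Regard $Z=\nabla\Psi/|\nabla\Psi|^2$ as a derivation. On $\mathcal A$ it satisfies

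$$|\operatorname{div}Z|\le C|\nabla\Psi|^{-3/2}\le Ca^{-3},\qquad|Z(\operatorname{div}Z)|\le C|\nabla\Psi|^{-3}\le Ca^{-6}.$$

The coordinates $(\tau,h)$ preserve area because $\nabla^\perp\Psi\cdot\nabla\tau=1$. In them $Z=\partial_h+(Z\tau)\partial_\tau$, so that

$$\partial_\tau(Z\tau)=\operatorname{div}Z,\qquad\partial_\tau(Z^2\tau)=Z(\operatorname{div}Z)+(\operatorname{div}Z)^2.$$

The field $Z$ is tangent to the $x_1$-axis. Hence $Z\tau$ and $Z^2\tau$ vanish at $\tau=0$, and they equal $P'$ and $P''$ at $\tau=P(h)$. It follows that $|Z\tau|\le Ca^{-3}|\tau|$ and $|Z^2\tau|\le Ca^{-6}|\tau|$. The frame $(\nabla^\perp\Psi,Z)$, its inverse and its first derivatives are bounded by $a^{-C}$, and (c) follows. We also obtain

$$|P'|\le Ca^{-3}P,\qquad|P''|\le Ca^{-6}P.\tag{4.3}$$

For (d), divide $[3,3+a]$ into $a^{-2}$ slots of length $a^3$. Since $\int P\,dh=|\mathcal A|\le400$, at least half of the slots contain a point where $P\le800/a$. By (4.2), each slot contains the image of a cell $S_i\times S_j$. The cell has area $a^2$ and its image has length $3\gamma a^3$. Thus each slot also contains a point where $P\ge1/(3\gamma a)>1600/a$.

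On a slot with both kinds of points, (4.3) gives $P\approx a^{-1}$, and the mean value theorem gives a point where $|P'|\ge800a^{-4}$. Now (d) follows from (4.3). □

### 4.2. The Travelling Wave

Fix a constant $\Lambda$ such that $\Lambda a^4|P'|\ge10$ on the intervals $I$. Two further constants, $c_1$ small and $L\ge2$ large, will be chosen below. Put $d=c_1a^{5/2}$, choose $s_1\in2+4d\mathbb Z$ with $|s_1-a^{-9/2}|\le1$, and let $s_2=Ls_1$.

Consider the continuous piecewise linear function which vanishes outside $[2,s_1]$ and has its corners in $\mathcal C=(2+d\mathbb Z)\cap[2,s_1]$. Its slopes on $[2,s_1]$ are $\Lambda a^4$ times $+1,-1,-1,+1$, repeated periodically. Let $g$ be its convolution with an even mollifier of radius $a^{13/2}$, and let $f$ be the compactly supported primitive of $g$. Then

$$|f|\le Ca^9,\qquad|g|\le\Lambda a^4d,\qquad|g'|\le\Lambda a^4,\qquad\int_s^{s+1}|g''|^2\le\frac{Ca^8}{a^{13/2}d}\le\frac Ca.$$

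Fix $\zeta\in C_0^\infty(-1,2)$ equal to $1$ near $[0,1]$, and define

$$\mathbf U(s,x)=\nabla^\perp\Big[\Psi(x)+\zeta\Big(\frac{x_1-x_*}a\Big)\phi(x_2)f(s-x_2)\Big].$$

The wave is supported in a strip of width $3a$ and vanishes for $s\ge s_1+1$. Therefore

$$\|\mathbf U(s)\|_2\le C,\qquad\|\partial_s\mathbf U(s)\|\le Ca^{9/2}.\tag{4.4}$$

Put $\sigma=s-\tau$. In the part of $\mathcal A$ where the wave acts, trajectories of $\mathbf U$ obey $\dot\tau=1$ and $\dot h=\phi(\tau)g(\sigma)-\phi'(\tau)f(\sigma)$. Hence $\sigma$ and

$$H=h-g(\sigma)\int_{-\infty}^\tau\phi+\phi(\tau)f(\sigma)$$

are first integrals of $\mathbf U$ in the region

$$h\in I,\qquad1-P(h)\le\tau\le a^{-5},\qquad\text{with }\tau\le P(h)\text{ or }s\ge s_1+1.\tag{4.5}$$

Near $\tau=P(h)-1$ we can pass to the next sheet of the covering by replacing $\tau$ with $\tau-P(h)$. This replaces $(\sigma,H)$ exactly by

$$\mathcal S(\sigma,H)=\big(\sigma+P(H+g(\sigma)),\ H+g(\sigma)\big).\tag{4.6}$$

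### 4.3. Mixing Estimate

The noise and the viscosity contrast will both enter as perturbations of $\mathbf U$ which are small in $\mathbf H^1$.

**Lemma 4.3.** *There are absolute constants $c_1$, $L$, $q_0$ such that the following holds for small $a$. Let $s_0\in[0,1]$, and let $\mathbf w\in L^1(s_0,s_2;C^1)$ be divergence free with $\int_{s_0}^{s_2}\|\mathbf w\|_1ds\le a^{q_0}$. Let $\Phi$ be the flow map of $\mathbf U+\mathbf w$ from $s_0$ to $s_2$. If a measurable function $\vartheta$ equals $1$ on $\Sigma$ and $0$ on $-\Sigma$, then*

$$\|\vartheta\circ\Phi-\Theta\|_{L^2(\mathcal A)}+\exp(-ca^{-7/2})\|\nabla\Theta\|\ge c\qquad\text{for all }\Theta\in H^1(\mathbb R^2).\tag{4.7}$$

*Proof:* *Step 1. Quiet points.* Let $m=|\mathbf w|+|\nabla\mathbf w|^*$. Call an initial point *quiet* if the integral of $m$ along its trajectory is at most $a^{q_0-1}$. The flow preserves area, so the points of $\mathcal A$ which are not quiet have measure at most $Ca$.

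Put $\mathbf z=(\sigma,H/(\Lambda a^4))$. In the region (4.5) we have $\dot{\mathbf z}=(\nabla_x\mathbf z)\mathbf w$. By Lemma 4.2(c), $|\nabla_x\mathbf z|\le a^{-C}$, and at fixed $s$ both $x$ and $\nabla_x\mathbf z$ are Lipschitz functions of $\mathbf z$ with constant $a^{-C}$. For two trajectories $X,X'$, (2.2) thus gives

$$|\dot{\mathbf z}'-\dot{\mathbf z}|\le a^{-C}\big(m(X)+m(X')\big)|\mathbf z'-\mathbf z|.$$

By Gronwall's inequality we can fix $q_0$ so that, for quiet trajectories and as long as (4.5) holds,

$$\mathbf z\text{ changes by at most }a^{20},\quad\text{and }\mathbf z'-\mathbf z\text{ by at most }a^{20}\text{ times its initial size.}\tag{4.8}$$

*Step 2. Successive turns.* Let $\mathcal A_0$ consist of the points with $-P(h)/2\le\tau\le-4$ and $h$ in the middle third of some $I$. By Lemma 4.2(d), $|\mathcal A_0|\ge c_0$ with an absolute constant $c_0>0$.

For a quiet $x\in\mathcal A_0$ let $(\sigma_0,H_0)$ be the initial value of $(\sigma,H)$. Given $(\sigma_j,H_j)$ with $\sigma_j\le s_1$, follow the trajectory up to the time $\sigma_j+P(H_j+g(\sigma_j))-1$. By (4.8) we then have $\tau=P(h)-1+O(a^{20})$. At this time we change the sheet by (4.6), and call the new values $(\sigma_{j+1},H_{j+1})$. We stop at the first index $k=k(x)$ with $\sigma_k>s_1$.

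While $h\in I$, we have $\sigma_{j+1}-\sigma_j\approx1/a$. So there are at most $Ca^{-7/2}$ turns, and $h$ moves by at most $Ca^{-7/2}\Lambda a^4d\le Cc_1a^3$, with $C$ independent of $c_1$. We fix $c_1$ so that this is less than $|I|/6$. Then $h$ stays in $I$, the construction is well defined, and $k\approx a^{-7/2}$.

*Step 3. Avoiding the corners.* Choose a constant $c'>0$ such that $e^{-c'a(s_1-\sigma_j)}\ge4^{j-k}$ for all these trajectories and all $j\le k$. Let $E(\lambda)$ be the union of the intervals with centers $\varsigma\in\mathcal C$ and radii

$$\lambda d\,\big(a^{7/2}+e^{-c'a(s_1-\varsigma)}\big).$$

Summation gives $|E(\lambda)|\le C\lambda/a$.

Suppose that $\sigma_j\in E(\lambda)$ for some $j\le k$. By (4.8), for $\sigma_j-1/2\le s\le\sigma_j$ the trajectory lies in

$$\{(s,x):\ 0\le x_1-x_*\le a,\ |x_2|\le1,\ s-x_2\in E(2\lambda)\}.$$

This set has space-time measure at most $C\lambda$. Since the flow preserves area, the corresponding initial points also have measure at most $C\lambda$. Call the other quiet points of $\mathcal A_0$ *safe*, and fix $\lambda$ so that they have measure at least $c_0/2$.

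For a safe point, $g$ is affine on the interval

$$|\sigma-\sigma_j|\le cd\,(a^{7/2}+4^{j-k}),\tag{4.9}$$

because the radius of the mollifier is $o(da^{7/2})$. For $j<k$ the slope is $\pm\Lambda a^4$. For $j=k$ we have $f=g=0$ there.

*Step 4. Hyperbolicity.* Let $x$ be safe. In the variables $\mathbf z$, the derivative of (4.6) at the end of turn $j<k$ is

$$A_j:(z_1,z_2)\mapsto(\hat z_1,\hat z_2)=\big(z_1+\lambda_j(z_2\pm z_1),\ z_2\pm z_1\big),$$

where $\lambda_j=\Lambda a^4P'(H_{j+1})$ and $10\le|\lambda_j|\le C$. If $|z_2|\le|z_1|/2$, then

$$4|z_1|\le8|\hat z_2|\le|\hat z_1|\le C|\hat z_2|.$$

Put $\mathbf e_j=A_{j-1}\cdots A_0(1,0)^\top$ and use the maximum norm. Then $|\mathbf e_{j+1}|\ge4|\mathbf e_j|$, the slope of $\mathbf e_j$ is at most $1/8$ in absolute value, and both components of $\mathbf e_k$ are comparable in size to $|\mathbf e_k|$. Moreover

$$|A_{i-1}\cdots A_j|\le C|\mathbf e_i|/|\mathbf e_j|,\qquad j\le i\le k.\tag{4.10}$$

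Indeed, the first component of the image of $(1,z)$ under this product has the form $b(1+b'z)$. It does not vanish for $|z|\le1/2$, so $|b'|<2$. The images of the basis $(1,\pm1/2)$ thus have norm at most $2|b|$, while $|\mathbf e_i|/|\mathbf e_j|\ge3|b|/4$.

Let $x$ have coordinates $(\tau,h)$, and let $x'=(\tau-\xi,h)$ be quiet, where $|\xi||\mathbf e_k|\le c_2d$ with a small constant $c_2$. We change sheets for $x'$ at the same times as for $x$. Let $\Delta_j$ be the value of $\mathbf z'-\mathbf z$ at the start of turn $j$. We claim that

$$|\Delta_j-\xi\mathbf e_j|\le a|\xi||\mathbf e_j|,\qquad0\le j\le k.\tag{4.11}$$

This is clear for $j=0$. Suppose it holds for all $j<i$. Then $|\Delta_j|\le2c_2d\,4^{j-k}$ for these $j$. If $c_2$ is small enough, both trajectories satisfy (4.5) and (4.9) throughout turn $j$. By (4.8) and $|P''|\le Ca^{-7}$,

$$|\Delta_{j+1}-A_j\Delta_j|\le C(a^{20}+a|\Delta_j|)|\Delta_j|.$$

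Summing these errors with the help of (4.10) gives

$$|\Delta_i-\xi\mathbf e_i|\le C|\xi||\mathbf e_i|\sum_{j<i}(a^{20}+a|\Delta_j|)\le Ca^{7/2}|\xi||\mathbf e_i|,$$

which proves (4.11).

*Step 5. Free rotation.* From the start of turn $k$ until time $s_2$ we no longer change sheets. Both trajectories have $\sigma>s_1$ and $H=h$, so (4.5) and (4.8) remain valid. The final position on the orbit is given by the angle $\omega=(s_2-\sigma)/P(h)$ modulo $1$. We have

$$|\partial\omega/\partial z_1|\le Ca,\qquad|\partial\omega/\partial z_2|\approx Ls_1\cdot a^{-2}\cdot a^4\approx La^{-5/2}.$$

Between the two trajectories the latter derivative varies by a factor $1+O(a)$. Hence (4.11) yields

$$\omega'-\omega=\pm(1+O(a))\frac\xi{r(x)},\qquad r(x)\approx\frac{a^{5/2}}{L|\mathbf e_k|},\tag{4.12}$$

where the sign and $r(x)$ depend only on $x$, and the constants in $\approx$ do not depend on $L$. Fix $L$ so large that $r(x)|\mathbf e_k|\le c_2d$. Then (4.12) holds for all quiet points of the arc $W(x)=\{|\xi|\le r(x)\}$, and

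$$r(x)\le4^{-k}\le\exp(-ca^{-7/2}).$$

*Step 6. Conclusion.* Discard each safe point $x$ for which more than $1/16$ of $W(x)$ is not quiet. By the weak maximal inequality on each orbit, this removes measure at most $Ca$. The remaining set $\mathcal A_1$ has measure at least $c_0/4$.

On $W(x)$ the function $\omega\pm\xi/r(x)$ covers $\mathbb R/\mathbb Z$ twice. It lies in each of $[\frac1{16},\frac3{16}]$ and $[\frac9{16},\frac{11}{16}]$ on one eighth of the arc. By (4.12) and Lemma 4.2(a), the quiet points of these two parts end in $\Sigma$ and in $-\Sigma$ respectively. So for $x\in\mathcal A_1$, the function $\vartheta\circ\Phi$ takes each of the values $0$ and $1$ on at least $1/16$ of $W(x)$.

Comparing with the mean of $\Theta$ on the arc, we get for almost every $h$

$$\frac{|W(x)|}{16}\le\int_{W(x)}\big(|\vartheta\circ\Phi-\Theta|+2r(x)|\partial_\tau\Theta|\big)d\tau.$$

On each orbit Vitali's lemma selects disjoint arcs whose total length is at least a fixed fraction of the length of $\mathcal A_1$ on that orbit. We sum over them and integrate in $h$. Since $|\partial_\tau\Theta|\le C|\nabla\Theta|$, Hölder's inequality gives (4.7). □

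### 4.4. Proof of Theorem 4.1

Let $a=2^{-l}$ be the largest value for which the exponential in (4.7) is at most $\sqrt\epsilon$. Then $a^{-7/2}\approx N$. Fix a smooth nonincreasing function $S$ with $S=1$ near $0$ and $S=0$ on $[T/4,T]$. We run the flow $\mathbf U$ backwards:

$$s(t)=(s_2-1)S(t)+1-t^2/T^2,\qquad\mathbf y^0=\dot s(t)\,\mathbf U(s(t),x),\qquad\mathbf u=\mathbf y_t^0-\triangle\mathbf y^0.$$

We have $\mathbf y^0(0)=\mathbf 0$, $\dot s<0$ for $t>0$, and $s(t)\in[0,1]$ for $t\ge T/4$. By (4.4),

$$\|\mathbf u\|_{L^2(Q)}\le C(s_2+s_2^2a^{9/2})\le Ca^{-9/2}\le CN^{9/7}.$$

Take any solution of (1.2) with this control, and let $\mathbf b$ be the zero extension of $\mathbf y$. By stability we may assume that $\mathbf b-\mathbf y^0$ is smooth in $x$ when we estimate $\mathcal M_0$.

Let $t\in[T/4,T/2]$ and let $\beta$ be regular. In the time variable $s=s(t-r)$, equation (2.3) describes the flow of a field $\mathbf U+\mathbf w$ from $s(t)$ to $s_2$. The norm of $\mathbf w$ in $L^1(\mathbf H^1)$ is invariant under this change of time. By Lemma 2.1 it is at most

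$$\|\mathbf b-\mathbf y^0\|_{L^1(\mathbf H^1)}+C\epsilon^{1/3}\|\mathbf y^0\|_{L^1(\mathbf H^2)}\le C(\delta+\epsilon^{1/3})a^{-9/2}.$$

For $q=q_0+5$ and $\delta\le N^{-q}$ this is $o(a^{q_0})$. By (4.1), Lemma 4.3 applies with $\vartheta=\chi_D(\cdot+\beta(t))$. We square (4.7), take the expectation, and use (2.4). This gives

$$\mathcal M_0(t)+\tfrac12\mathcal M_0'(t)\ge c\qquad\text{for a.e. }t\in[T/4,T/2].$$

Since $\mathcal M_0$ is nondecreasing, integration yields $\mathcal M_0\ge c$ on $[T/2,T]$. By Lemma 2.2, $|\mathcal M-\mathcal M_0|\to0$ uniformly as $\epsilon\to0^+$, and the theorem follows. □

## 5. Consistency of the Regularized Optimal Control Problem

Let $\jmath^\epsilon$ be the infimum of (1.1) over all controls and all solutions of (1.2). Let $\jmath^*$ be the infimum for the unregularized problem with the same $\alpha$ and $\delta$.

**Theorem 5.1.** *Let $\epsilon\to0^+$, and let $\alpha\in(0,1]$ and $\delta\in[0,N^{-q}]$ depend on $\epsilon$.*

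*(i) If $\alpha N^{18/7}\to\infty$, then $\jmath^\epsilon-\jmath^*\to0$ for every target $\tilde\theta\in L^2(Q)$.*

*(ii) There is $c>0$ such that, if $\alpha N^{18/7}\le c$, then $\limsup(\jmath^\epsilon-\jmath^*)\le-c$ for every constant target $\tilde\theta$.*

*Proof:* (i) After passing to a subsequence, $\alpha\to\alpha_0\in[0,1]$. Let $\theta_{\mathbf u}$ be the state for $\epsilon=\delta=0$, and let $\jmath_0$ be the corresponding infimum with weight $\alpha_0$. We show that $\jmath^\epsilon$ and $\jmath^*$ both tend to $\jmath_0$.

For a fixed control, Lemma 2.1, Theorem 3.1 and stability show that the states of both problems converge to $\theta_{\mathbf u}$ in $L^2(Q)$. So both upper limits are at most $\jmath_0$.

Conversely, almost optimal controls for either problem satisfy $\|\mathbf u\|_{L^2(Q)}\le C(\tilde\theta)\alpha^{-1/2}=o(N^{9/7})$. Since $\delta\le N^{-9/7}$, Theorem 3.1 allows us to replace $\theta$ by $\bar\theta$ with an error $o(1)$ in the cost. There are two cases.

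If $\alpha_0>0$, a subsequence of the controls converges weakly to some $\mathbf u_0$. By Lemma 2.1 and Aubin's lemma the velocities converge in $L^2(\mathbf V)$. Hence $\bar\theta\to\theta_{\mathbf u_0}$, and the lower limit of the cost is at least $\jmath_0$.

If $\alpha_0=0$, approximate each $\mathbf y$ in $L^2(\mathbf V)$ by divergence free fields in $C_0^\infty(Q)$. These are velocities of admissible controls for $\delta=0$. Stability then gives $\frac12\|\bar\theta-\tilde\theta\|_{L^2(Q)}^2\ge\jmath_0$.

(ii) For a constant target,

$$\|\theta(t)-\tilde\theta\|^2=\tilde\theta^2|\Omega|+(1-2\tilde\theta)\int_\Omega\theta\,dx-\mathcal M(t).$$

Without diffusion $\int\theta=|D|$ and $\mathcal M=0$, so the zero control is optimal. For the control of Theorem 4.1, Lemma 2.2 gives $\int\theta=|D|+o(1)$. Therefore

$$\jmath^\epsilon\le\jmath^*-cT/4+C\alpha N^{18/7}+o(1),$$

and the claim follows. □

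**Remark 5.1.** *In this range of $\delta$, consistency for all targets as $\alpha\to0^+$ forces $\epsilon\le\exp(-c\alpha^{-7/18})$. No choice of $\epsilon$ as a power of $\alpha$ is small enough.*

**Open Issue.** The lower bound $cN^{9/7}$ holds for all $\delta\le N^{-9/7}$, whereas our construction needs $\delta\le N^{-q}$, and we have not optimized $q$. At a fixed contrast $0<\delta\le1$, Theorem 3.1 gives only $\mathcal K\ge c\delta^{-2/9}N$ as $\epsilon\to0^+$. In that case the moving viscosity makes the velocity time dependent even under a steady force. We do not know whether a control can use this effect to beat the exponent $9/7$.
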